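\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eqdef}{\stackrel{\mathrm{def.}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Bad}{\mathcal{R}_{\delta}}
\newcommand{\Tri}{\mathcal{T}_{\lambda}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{Must MLPs Solve Optimal Transport to be Universal In-Context?\\
A Short Proof with Three Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Furuya showed that multilayer perceptrons (MLPs) are \emph{universal in-context}: outside a set of small probability, an MLP of explicit size approximates any uniformly continuous map from contexts and queries to empirical measures. Their proof builds a network that computes the Wasserstein distance exactly. \emph{Is such a network needed?} We show that it is not, by an elementary and self-contained proof of their theorem, size bounds included. The approximator is given by two formulas. It is a ReLU MLP with three hidden layers, and its failure probability can be made arbitrarily small without adding neurons.
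\end{abstract}

\section{Introduction}

A model is universal in-context if it approximates every continuous function of a \emph{context}, viewed as a probability measure on tokens, and a \emph{query}. Transformers have this property~\cite{FHP}. Kratsios and Furuya~\cite{KF} showed that, for a finite context window, MLPs have it too, so the property cannot explain why transformers perform better.

Their proof is a long construction. For each pair of weight vectors it enumerates the vertices of a transport polytope, and it combines the resulting networks into one that computes the $1$-Wasserstein distance. From this network it builds the indicators of retracted Voronoi cells, by recursive exact multiplication with a squared ReLU. It then estimates the measure of the annuli on which these indicators fail. We ask
\begin{equation}
\tag{Q}\label{eq:Q}
\mbox{\emph{``Can an MLP locate a context without solving a transport problem?''}}
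\end{equation}

The answer to~\eqref{eq:Q} is \textbf{yes}, and it gives a short proof of the main theorem of~\cite{KF} (Theorem~\ref{thm:main}). If a context is close to a landmark, move each of its tokens to the nearest token of that landmark, \emph{keeping its own weights}. This costs no more than the Wasserstein distance, and there are only finitely many possible outcomes. Closeness to a given outcome is tested by a weighted $\ell^1$ distance, which takes two ReLU layers. A third layer picks the first test that succeeds. We use no prior approximation theorem, and from optimal transport we use only the definition of the Wasserstein metric.

\subsection{Secondary Contributions}
The shorter argument also proves somewhat more. The depth is constant, only the ReLU is used, and the size bound holds in every token dimension. For vector-valued targets the approximation is uniform on the whole domain (Corollary~\ref{cor:uniform}). For measure-valued targets an exceptional set is unavoidable in general (Example~\ref{ex:root}).

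\subsection{Related Literature}

\paragraph{In-Context Universality}
The closest work is~\cite{KF}, which contains the only earlier proof of the theorem that we know of. We keep its outline: choose landmarks, approximate by a constant on each cell, resolve overlaps in favour of the first index, and discard a ``trifling region'' in the manner of~\cite{SYZ}. We replace the cells, the network that detects them, and the estimate of the trifling region.

\paragraph{Approximation Guarantees}
Siegel et al.~\cite{Siegel} obtain rates for permutation-invariant functions in terms of covering numbers, using deep networks with fewer parameters than ours. Hong, Ghoukasian and Kratsios~\cite{HGK} realize a McShane--Whitney formula by ReLU networks. These two results concern real-valued targets. They cannot simply be applied to each output coordinate here, since the atoms of a continuously varying measure need not admit a continuous ordering. This obstruction is the ``responsibility problem'' of~\cite{ZHP}.

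\paragraph{Origins of the Ingredients}
The nearest-token inequality~\eqref{eq:lower} is standard in quantization~\cite{Pollard} and underlies the relaxed word mover's distance~\cite{Kusner}. Chen and Wang~\cite{CW} round weighted point sets to a net of the whole token space. We round to the tokens of one landmark at a time, which is what preserves the intrinsic dimension in the rate. Summing over a group to obtain invariance is standard; see~\cite{Yarotsky}. Our selection rule is a decision list~\cite{Rivest}, written as an additive version of the telescoping partition of unity in~\cite[Theorem 2.13]{Rudin}.

\section{Preliminaries}
We write $t_+=\max\{t,0\}$. As in the metric balls and transport costs of~\cite{KF}, the norm $\|\cdot\|$ is the $\ell^1$ norm. Other conventions are covered in Appendix~\ref{a:conventions}.

\subsection{Permutation-Invariant Contexts}

\paragraph{Contexts as Measures}
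Fix positive integers $d$ and $N\le C$. Let $\Delta_{C,N}$ be the set of $w\in\{1/C,\dots,C/C\}^N$ whose entries sum to $1$. Each such $w$ arises by giving every coordinate one unit $1/C$ and then distributing the remaining $C-N$ units, so
\begin{equation}\label{eq:count}
\#\Delta_{C,N}\le N^{C-N}.
\end{equation}
For $\mathcal X\subseteq\R^d$, the set $\mathcal P_{C,N}(\mathcal X)$ of \emph{permutation-invariant contexts} (PICs) consists of the measures $\sum_{n=1}^N w_n\delta_{x_n}$ with $w\in\Delta_{C,N}$ and distinct tokens $x_1,\dots,x_N\in\mathcal X$.

The metric $\W(\mu,\nu)$ is the infimum of $\int\|x-y\|\,\gamma(dx,dy)$ over couplings $\gamma$ of $\mu$ and $\nu$. For finitely supported probability measures $\mu=\sum_n w_n\delta_{x_n}$ and $\nu$, and any points $y_n$,
\begin{align}
\W\Big(\mu,\sum_n w_n\delta_{y_n}\Big)&\le\sum_n w_n\|x_n-y_n\|,\label{eq:upper}\\
\sum_n w_n\min_{y\in\supp\nu}\|x_n-y\|&\le\W(\mu,\nu).\label{eq:lower}
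\end{align}
For the first inequality, send $x_n$ to $y_n$. For the second, every coupling sends the mass at $x_n$ into $\supp\nu$. Context--query pairs carry the metric $\rho((\mu,x),(\nu,y))\eqdef\W(\mu,\nu)+\|x-y\|$.

\paragraph{Contexts as Matrices}
An \emph{array} is an element $u=((x_n,w_n)_{n=1}^N,x)$ of $\R^{N\times(d+1)}\times\R^d$ with $w\in\Delta_{C,N}$; its tokens $x_n$ may repeat. It \emph{represents} the pair $[u]\eqdef(\sum_nw_n\delta_{x_n},x)$. A permutation $\pi\in S_N$ acts by reordering the rows $(x_n,w_n)$, and a function unchanged by this action is \emph{invariant}.

Let $\K\subseteq\mathcal P_{C,N}(\mathcal X)\times\mathcal X$ be compact. A point of $\K$ determines its array up to row order, so an invariant function is also a function on $\K$. Continuity is inherited. Indeed, $u\mapsto[u]$ is continuous by~\eqref{eq:upper}, and the arrays representing points of $\K$ are bounded by~\eqref{eq:lower} with $\nu=\delta_0$. They therefore form a compact set, of which $\K$ is a topological quotient.

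\paragraph{The Size of $\K$}
Let $B(z,t)$ be the open $\rho$-ball in $\K$, and let $q>0$. A Borel probability measure $\PP$ on $\K$ is \emph{Ahlfors $q$-regular} if there are constants $0<c\le c'$ such that
\begin{equation}\label{eq:ahlfors}
c\,t^q\le\PP(B(z,t))\le c'\,t^q\qquad\text{for all }z\in\K\text{ and }0<t\le\diam\K .
\end{equation}

\subsection{The MLP Model}
A ReLU MLP with $J$ hidden layers is a composition of $J+1$ affine maps, with $t\mapsto t_+$ applied coordinatewise between consecutive ones. Its \emph{width} is the size of its largest hidden layer. For $\mathcal Y\subseteq\R^D$, let $\mathcal P_M(\mathcal Y)$ be the set of measures $\frac1M\sum_{m=1}^M\delta_{y_m}$ with $y_m\in\mathcal Y$. An output matrix in $\R^{M\times D}$ is read as the empirical measure of its rows.

\section{Main Result}

\begin{setting}\label{setting}
The set $\K\subseteq\mathcal P_{C,N}(\mathcal X)\times\mathcal X$ is compact, and $\PP$ satisfies~\eqref{eq:ahlfors}. The target $f:\K\to\mathcal P_M(\mathcal Y)$ satisfies $\W(f(z),f(z'))\le\omega(\rho(z,z'))$, where $\omega$ is non-decreasing and $\omega(t)\to0$ as $t\to0$.
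\end{setting}

\begin{theorem}[In-Context Universality with Three Hidden Layers]\label{thm:main}
In Setting~\ref{setting}, let $0<\delta\le\diam\K$ and $\eta>0$. There is an invariant ReLU MLP $\hat f:\R^{N\times(d+1)}\times\R^d\to\R^{M\times D}$, with three hidden layers and width at most
\[
12\,c^{-1}\,d\,N^{C+1}\,(4/\delta)^q,
\]
whose error $e(z)\eqdef\W(f(z),\hat f(z))$ and bad set $\Bad\eqdef\{z\in\K:e(z)>\omega(\delta)\}$ satisfy:
\begin{enumerate}
\item[(i)] \textbf{High-Probability Estimate:} $\PP(e\le\omega(\delta))\ge1-\eta$.
\item[(ii)] \textbf{Tail Estimate:} $\int_{\Bad}e\,d\PP\le\eta$.
\item[(iii)] \textbf{Conditional Tail Estimate:} $\PP(\Bad)>0$ and $\mathbb E_{\PP}[\,e\mid\Bad\,]\le\omega(\delta)+\eta$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{KF} follows on taking $\eta=\delta^q-\delta_*^q$, where $0<\delta_*<\delta$. Its probability bound $1-(\delta^q-\delta_*^q)$ and its tail bound $\omega(\delta)+(\delta^q-\delta_*^q)$ then hold with constant $1$. The tail bound is displayed there as a conditional expectation, but it is derived as an unnormalized integral; items (ii) and (iii) cover both readings.

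The sizes stated in~\cite{KF}, for $q$-dimensional $\K$, large $d$ and $\delta=\omega^{-1}(\varepsilon)$, are depth $\mathcal O(dN^{2C}\delta^{-2q})$ and width $\mathcal O(dN^{2C}\delta^{-q})$. Theorem~\ref{thm:main} meets both, since $C+1\le2C$, with constants depending only on $c$ and $q$.

\begin{corollary}[Uniform Approximation of Vector-Valued Targets]\label{cor:uniform}
In Setting~\ref{setting}, let $M=1$ and $0<\delta\le\diam\K$. Some invariant ReLU MLP with the depth and width of Theorem~\ref{thm:main} has error at most $\omega(\delta)$ at every point of $\K$.
\end{corollary}

\section{The Construction}
The network is given by formulas~\eqref{eq:tent} and~\eqref{eq:network}. The two lemmas describing them are proved in Appendix~\ref{a:main}.

\subsection{Step 1 - Covering $\K$ by Tents}
Put $r=\delta/2$. Let $Z$ be a maximal subset of $\K$ whose points, the \emph{landmarks}, are at mutual distance at least $r$. Call an array a \emph{template} if, for some landmark $(\nu,y)$, its query is $y$ and all its tokens lie in $\supp\nu$. A template may have any weights in $\Delta_{C,N}$, and it need not represent a point of $\K$. This freedom is what removes the transport problem.

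For a template $a=((y_n,v_n)_{n=1}^N,y)$ and an input $u=((x_n,w_n)_{n=1}^N,x)$, define a \emph{tent} and its symmetrization by
\begin{equation}\label{eq:tent}
g_a(u)\eqdef\Big(r-\|x-y\|-\sum_{n=1}^N v_n\|x_n-y_n\|-Cr\|w-v\|\Big)_+,
\qquad
h_a\eqdef\sum_{\pi\in S_N}g_{\pi a}.
\end{equation}
The coefficients $v_n$ are constants, so no two inputs are multiplied. List as $h_1,\dots,h_K$ those $h_a$ that do not vanish identically on $\K$, and define the \emph{cells} $U_k\eqdef\{z\in\K:h_k(z)>0\}$.

\begin{lemma}[Small Cells from Two Layers]\label{lem:cover}
Let $n_\delta\eqdef c^{-1}N^C(4/\delta)^q$.
\begin{enumerate}
\item[(i)] \textbf{Cover:} Each $h_k$ is invariant. The cells cover $\K$ and have diameter at most $\delta$.
\item[(ii)] \textbf{Size:} $K\le n_\delta$, and $(h_1,\dots,h_K)$ is a ReLU MLP with two hidden layers, of sizes at most $6dNn_\delta$ and $n_\delta$.
\end{enumerate}
\end{lemma}

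\subsection{Step 2 - Selecting the First Active Cell}
Pick $z_k\in U_k$ and a matrix $Y_k\in\R^{M\times D}$ representing $f(z_k)$. For $\lambda>0$, set
\begin{equation}\label{eq:network}
\hat f_\lambda\eqdef Y_1+\sum_{k=1}^{K-1}\big(1-\lambda(h_1+\dots+h_k)\big)_+\,(Y_{k+1}-Y_k).
\end{equation}
This adds one hidden layer of at most $K$ neurons. Thus, for every $\lambda$, the map $\hat f_\lambda$ is an invariant ReLU MLP with three hidden layers and width at most $6dNn_\delta$.

\begin{lemma}[Telescoping]\label{lem:select}
For any functions $h_k\ge0$ and any matrices $Y_k$, the map~\eqref{eq:network} takes values in the convex hull of $Y_1,\dots,Y_K$. If $k$ is the first index with $h_k(u)>0$, and $\lambda h_k(u)\ge1$, then $\hat f_\lambda(u)=Y_k$.
\end{lemma}

\subsection{Step 3 - Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of (i) and (ii)]
We take $\hat f=\hat f_\lambda$ with $\lambda$ large. For $z\in\K$, let $k(z)$ be the first index with $z\in U_{k(z)}$, and define the trifling region
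\[
\Tri\eqdef\{z\in\K:\lambda\,h_{k(z)}(z)<1\}.
\]
Since $h_{k(z)}(z)>0$ for every $z$, these Borel sets decrease to the empty set as $\lambda\to\infty$. Hence $\PP(\Tri)\to0$.

If $z\notin\Tri$, then $\hat f_\lambda(z)$ represents $f(z_{k(z)})$ by Lemma~\ref{lem:select}, and $\rho(z,z_{k(z)})\le\delta$ by Lemma~\ref{lem:cover}. So $e(z)\le\omega(\delta)$, which shows that $\Bad\subseteq\Tri$. Moreover, $e\le L$ on $\K$ for some $L$ independent of $\lambda$, because $f(\K)$ and the convex hull of the $Y_k$ are bounded. Therefore
\[
\PP(\Bad)\le\PP(\Tri)\to0
\qquad\text{and}\qquad
\int_{\Bad}e\,d\PP\le L\,\PP(\Tri)\to0 .\qedhere
\]
\end{proof}

Item (iii) divides by $\PP(\Bad)$, which could be zero or tiny. To satisfy it as well, we deliberately add one small cell on which the error just exceeds $\omega(\delta)$.

\begin{proof}[Proof of (iii), together with (i) and (ii)]
Choose $0<s\le\delta/2$ so small that $\omega(s)\le\eta/4$ and $c'(2s)^q<\eta/(1+\omega(\delta)+\eta)$. Apply Step 1 with $s$ in place of $\delta$. One of the resulting cells, say $U_0=\{h_0>0\}$, has positive measure, and $\PP(U_0)\le c'(2s)^q$ by~\eqref{eq:ahlfors}.

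Pick $z_0\in U_0$, and let $Y_0$ represent the translate of $f(z_0)$ by a vector of norm $\omega(\delta)+\eta/2$. This norm equals $\W(f(z_0),Y_0)$, by~\eqref{eq:upper} and because $\W$ is at least the distance between the means. By the triangle inequality,
\[
\omega(\delta)+\eta/4\le\W(f(z),Y_0)\le\omega(\delta)+3\eta/4\qquad\text{for all }z\in U_0 .
\]

Put $(h_0,Y_0)$ at the front of the list used in~\eqref{eq:network}, and define $\Tri$ and $L$ for the longer list. This adds $N!\le N^C\le n_\delta$ tents and one neuron in the third layer, so the width is at most $12dNn_\delta$, as claimed. Now $U_0\setminus\Tri\subseteq\Bad\subseteq U_0\cup\Tri$, so $\PP(\Bad)\to\PP(U_0)>0$. Outside $\Tri$ we have $e\le\omega(\delta)+3\eta/4$. Hence, for large $\lambda$,
\[
\mathbb E_{\PP}[\,e\mid\Bad\,]\le\omega(\delta)+\frac{3\eta}4+\frac{L\,\PP(\Tri)}{\PP(\Bad)}\le\omega(\delta)+\eta,
\qquad
0<\PP(\Bad)\le\frac{\eta}{1+\omega(\delta)+\eta}.
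\]
These two bounds give (iii) and (i), and their product gives (ii).
\end{proof}

\section{Conclusion}
The in-context universality of MLPs follows from rounding tokens, a telescoping sum, and continuity of measure. The accuracy $\delta$ fixes the size of the network. The confidence is controlled by the scalar $\lambda$, for which we give no bound; like the theorem of~\cite{KF}, Theorem~\ref{thm:main} places no restriction on the magnitude of the weights.

\appendix

\section{Proofs of the Two Lemmas}\label{a:main}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
(i) Since $g_{\pi a}(\pi u)=g_a(u)$, reordering the rows of $u$ only permutes the terms of $h_a(u)$. So $h_a$ is invariant.

Suppose that $g_a(u)>0$ for an array $u$. Then $\|w-v\|<1/C$, which forces $w=v$, and~\eqref{eq:upper} gives $\rho([u],[a])<r$. As $[\pi a]=[a]$, the cell of $h_a$ lies within distance $r$ of $[a]$. Its diameter is thus at most $2r=\delta$.

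Now let $u=((x_n,w_n)_{n=1}^N,x)$ represent any point of $\K$. By maximality of $Z$, some landmark $(\nu,y)$ is at distance less than $r$ from $[u]$. Let $y_n$ be a point of $\supp\nu$ nearest to $x_n$. Then $a=((y_n,w_n)_{n=1}^N,y)$ is a template, and~\eqref{eq:lower} gives
\[
h_a(u)\ge g_a(u)\ge r-\rho([u],(\nu,y))>0 .
\]
So the cells cover $\K$.

(ii) The balls of radius $\delta/4$ about the landmarks are disjoint, so $\#Z\le c^{-1}(4/\delta)^q$ by~\eqref{eq:ahlfors}. By~\eqref{eq:count}, each landmark gives $N^N\,\#\Delta_{C,N}\le N^C$ templates. Hence there are at most $n_\delta$ templates. Since $|t|=t_++(-t)_+$, a tent uses $2(d+Nd+N)\le6dN$ neurons in the first layer and one in the second. A reordered template is again a template, so each $h_k$ is a sum of these second-layer neurons.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Put $t_j=(1-\lambda(h_1+\dots+h_j))_+$ for $0\le j<K$, and $t_K=0$. Then $1=t_0\ge t_1\ge\dots\ge t_K=0$, so
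\begin{equation}\label{eq:convex}
\hat f_\lambda=\sum_{j=1}^K(t_{j-1}-t_j)\,Y_j
\end{equation}
is a convex combination. If $k$ is the first index with $h_k(u)>0$, and $\lambda h_k(u)\ge1$, then $t_j(u)=1$ for $j<k$ and $t_j(u)=0$ for $j\ge k$. Only the term $Y_k$ remains.
\end{proof}

\section{Supporting Results}
Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:uniform}}
\begin{proof}
Use the network of Step 2. The function $h_1+\dots+h_K$ is continuous and positive on the compact set $\K$, so we may choose $\lambda$ with $\lambda(h_1+\dots+h_K)\ge1$ there. The formula defining $t_j$ then holds on $\K$ for $j=K$ too. Consequently, the $j$-th coefficient in~\eqref{eq:convex} vanishes outside $U_j$. Thus $\hat f_\lambda(z)$ is a convex combination of vectors $Y_j$ with $z\in U_j$, each of which is within $\omega(\delta)$ of $f(z)$. When $M=1$, the metric $\W$ is the norm distance on $\R^D$, whose balls are convex.
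\end{proof}

\subsection{The Bad Set Cannot be Removed}
The following is a version of the rotating pair of points in~\cite{ZHP}.

\begin{example}[Square Roots]\label{ex:root}
Take $N=C=1$ and $d=D=M=2$, and identify $\R^2$ with $\mathbb C$. Let $\K$ consist of one fixed context and all queries $x$ on the unit circle, with normalized arc length. Let $f(x)$ be the uniform measure on the two square roots of $x$; this map is Lipschitz.

Suppose that a continuous matrix-valued map has error less than $1/2$ everywhere, and let $p(x)$ be its first row. By~\eqref{eq:lower}, $p(e^{i\theta})$ is at distance less than $1$ from one of $\pm e^{i\theta/2}$. So the continuous function $\operatorname{Re}\big(p(e^{i\theta})e^{-i\theta/2}\big)$ never vanishes. Yet it has opposite signs at $\theta=0$ and $\theta=2\pi$, a contradiction.
\end{example}

\subsection{Other Conventions}\label{a:conventions}

\paragraph{Parametrization of MLPs}
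The recursion defining MLPs in~\cite{KF} applies an activation before the first matrix and has no output bias. Our inputs form a bounded set, on which a large initial bias makes that extra ReLU layer a translation. The constant neuron $t_0$ supplies the output bias.

\paragraph{Weighted Outputs}
If the $M$ output atoms carry arbitrary probability weights, store these in an extra column of each $Y_k$. Convex combinations keep that column a probability vector, and the proof of Theorem~\ref{thm:main} is unchanged.

\paragraph{Euclidean Costs}
The choice of norm on $\R^D$ plays no role. To use the Euclidean norm on $\R^d$, recall Kashin's theorem~\cite{Kashin}: there is an absolute constant $\kappa$ such that, for every $d$, some linear map $A:\R^d\to\R^{2d}$ satisfies $\|x\|_2\le\|Ax\|_1\le\kappa\|x\|_2$ for all $x$. Use $\|A\,\cdot\,\|_1$ for the tokens and the query in~\eqref{eq:tent}, and take a maximal $(r/\kappa)$-separated set of landmarks. The same proof applies, and the width bound grows by a factor of at most $2\kappa^q$.

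\end{document}
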